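# Markovian Pandora's Box with Few Rounds of Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how often a strategy for the Markovian Pandora's Box problem must revise its probing order. Consider a forest with $\ell$ leaves and rewards in $[0,1]$, and allow $r$ rounds, each with a fixed order and an adaptive stopping time.

For large $\ell$ and $r\le\ell^{1/3}$, the worst-case additive loss against the fully adaptive optimum is $\Theta(\min\{1,\sqrt{\ln\ell/r}\})$. When only the benchmark's reward is discounted, the best approximation ratio is $\ell^{-1/(r+1)}$, up to factors polynomial in $r$. For every fixed ratio $C<1$ and $\ell\to\infty$, we determine the expected number of rounds needed up to a factor of $9/4$.

The strategies work on every forest. The lower bounds hold on disjoint lines that share one irreducible, aperiodic transition matrix, chosen according to the parameters. In particular, the $1/2$-approximation by a fixed subgraph stated by Yang, Zhang, Morgenstern and Xu is false, and no smaller constant repairs it.

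## 1 Introduction

Costly search often proceeds in stages, with early results indicating whether later stages are worth their price. Model selection is an example, since a checkpoint predicts the quality of the fully trained model. Yang, Zhang, Morgenstern and Xu [YZMX25] capture this by placing the boxes of Weitzman's problem [Wei79] on a graph. A box can be opened only after its parent, and its reward depends on the parent's reward. On forests, a reservation value rule is optimal.

That rule may change course after every observation. A searcher who schedules experiments in advance would prefer to change course rarely.

**The Price of a Fixed Plan.** For independent rewards on a forest, a fixed order is optimal, and a fixed set of boxes is a $1/2$-approximation [BFLL20]. For Markovian rewards, [YZMX25] report an example in which a fixed order earns $92.5$ and the optimum earns $92.7$. They also state that the $1/2$-approximation carries over (their Lemma 6.9), and they base their subgraph selection theorem for forests on it (their Theorem 6.10). We show that both statements fail, even under static transition.

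**Rounds of Adaptivity.** We therefore ask how many plans are needed. In each *round*, a strategy commits to a list of boxes and opens them in order until it chooses to end the round. The strategy is *batched* if it always finishes its list. One round gives the partially adaptive strategies, and one batch gives the non-adaptive ones.

### 1.1 Results

Throughout, the precedence graph is a forest with at most $\ell$ leaves and with edges directed away from the roots. Rewards lie in $[0,1]$. An instance is *static* if all edges share one irreducible, aperiodic transition matrix. In the lower bounds, this matrix and the costs depend on the parameters of the theorem. The results concern the existence of strategies and use no complexity assumptions.

#### 1.1.1 Near-Optimal Probing: A Square-Root Law

**Theorem 1.1 (Additive Loss of $r$ Rounds).**

- **(a) Forest.** For every instance and every $r\ge1$, some batched strategy with at most $r$ rounds has utility at least $\mathrm{OPT}-40\sqrt{(\ln\ell+2)/r}$.
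- **(b) Multiple Lines.** For all sufficiently large $\ell$ and $1\le r\le\ell^{1/3}$, there is a static instance on $\ell$ lines where every strategy with at most $r$ rounds has utility at most $\mathrm{OPT}-\frac14\min\{1,\sqrt{\ln\ell/(7r)}\}$. If $r=o(\ln\ell)$, the loss can be made $1-o(1)$.

In this range, a small loss $\delta$ takes $\Theta(\delta^{-2}\ln\ell)$ rounds. The two factors of $1/\delta$ have different causes. In the hard instance, most lines die before reaching a prize. To spend little on dead lines, a strategy must move a cohort of lines forward over about $\ln\ell/\delta$ rounds. To leave little unfinished work when a prize appears, it must use about $1/\delta$ cohorts. The proof shows that neither overlapping the cohorts nor stopping rounds early avoids the product.

#### 1.1.2 Approximate Probing: Rounds Against Ratio

Following [BFLL20, YZMX25], a strategy is a *$C$-approximation* if its utility is at least $C$ times the expected reward of any strategy, minus that strategy's expected cost.

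**Theorem 1.2 (Rounds for a Fixed Ratio).** Fix $C\in(0,1)$ and let $\Lambda(C)=C/(C-1-\ln C)$.

- **(a) Forest.** Every instance has a batched $C$-approximation with at most $\Lambda(C)(\ln\ell+1+\ln(1/C))$ rounds in expectation.
- **(b) Multiple Lines.** As $\ell\to\infty$, there are static instances on $\ell$ lines where every $C$-approximation uses at least $(4/9-o(1))\Lambda(C)\ln\ell$ rounds in expectation. The factor $4/9$ can be replaced by one that tends to $1$ as $C\to0$.

For $C=1/2$ and large $\ell$, the worst-case expected number of rounds lies between $1.15\ln\ell$ and $2.59\ln\ell$.

**Theorem 1.3 (Ratio for a Fixed Number of Rounds).** Let $r\ge1$.

- **(a) Forest.** Every instance has a $C$-approximation with at most $r$ rounds, for $C=\ell^{-1/(r+1)}/(17r(r+1))$.
- **(b) Multiple Lines.** If $6r\,\ell^{-1/(r+1)}\le C\le1$, some static instance on $\ell$ lines has no $C$-approximation with at most $r$ rounds.
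- **(c) Single Line.** For every $C\in(0,1]$, some static instance on one line of $r+1$ boxes has no batched $C$-approximation with at most $r$ rounds.

Thus the best ratio of partially adaptive strategies is $\Theta(1/\sqrt\ell)$. Non-adaptive strategies have no positive ratio, even on two boxes.

### 1.2 Literature Review

**Pandora's Box Problem.** The closest works are [YZMX25] and [BFLL20]. Index rules for search in forests appear earlier in [DRV04]. Bowers, Lindgren and Waggoner [BLW25] obtain a constant approximation by visiting independent Markov processes in a fixed order. Their strategies may abandon a process and move on, which in our model starts a new round. Dughmi, Kalayci, Livanos and Prasad [DKLP26] study batches of independent boxes with setup costs and capacities.

**Limited Adaptivity.** Our two kinds of round are the permutation and set-based models of stochastic submodular cover [AAK19, GGN21]. For correlated items with $s$ scenarios, Ghuge, Gupta and Nagarajan [GGN21] prove a cost ratio of $s^{1/r}$, up to logarithmic factors and factors polynomial in $r$. A Markovian forest can have exponentially many scenarios, and those bounds do not address near-optimality. Gaps between adaptive and non-adaptive strategies that come from discarding dead branches appear in [HKLW22] for formula evaluation and in [ABGS26] for state identification. We know of no earlier tight trade-off for the present problem.

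**Borrowed Ideas.** The hard instances resemble successive halving [JT16]. We use capped values [KWW16], a randomly shifted geometric scale [GK98], and privately sampled outcomes as in stochastic probing [GNS17]. Ending a round once a measure of size has dropped by a set factor comes from [AAK19, GGN21].

## 2 Problem Formulation

### 2.1 Boxes and Rounds

**Problem 2.1 (Markovian Pandora's Box on a Forest).** Each box $v$ of a finite rooted forest has a cost $c_v\ge0$ and a reward $R_v$ in a finite subset of $[0,1]$. The roots have independent rewards. Every other reward is drawn, with fresh randomness, from a known distribution determined by the parent's reward. An unopened box is *available* if it is a root or its parent is open.

For a possibly randomized strategy $\pi$, let $\mathrm{Rew}(\pi)$ be the expected largest reward found, taken as zero if nothing is opened. Let $\mathrm{Cost}(\pi)$ be the expected cost. Put $\mathrm{Util}=\mathrm{Rew}-\mathrm{Cost}$ and $\mathrm{OPT}=\max_\pi\mathrm{Util}(\pi)$.

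**Definition 2.2 (Round).** A round begins with a list of unopened boxes that respects the precedence constraints. The list may depend on all earlier observations. The strategy opens a nonempty prefix of it, deciding after each box whether to continue. We write $N$ for the number of rounds used.

**Notations.** The subtree of a box includes the box itself. A set of boxes is *closed* if it contains the ancestors of its members. Its *frontier* consists of the boxes that are available once exactly this set is open. Given the rewards on a closed set, the subtrees of its frontier boxes are independent.

### 2.2 Generalized Reservation Value

Fix a cost multiplier $A\ge1$. Working upward from the leaves, define
$$X_v=\max\Big\{R_v,\max_{u\text{ child of }v}\kappa_u\Big\},\qquad \kappa_v=\min\{\sigma_v,X_v\}.$$
Here $\sigma_v$ solves $\mathbb E[(X_v-\sigma_v)_+\mid\text{parent's reward}]=Ac_v$, and $\sigma_v=1$ if $c_v=0$.

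The *index rule* opens the available box with the largest $\sigma_v$, breaking ties in a fixed order. It stops when its best reward is at least every available $\sigma_v$. We allow it to start with a reward $x\in[0,1]$ in hand. Let $S$ be the set of boxes it opens.

**Lemma 2.3 (Optimality of the Index Rule, cf. [YZMX25]).** The index rule maximizes $\mathrm{Rew}-A\cdot\mathrm{Cost}$.

**Lemma 2.4 (Nested Frontier).** Given the rewards on a closed set, its frontier can be ordered as $u_1,u_2,\dots$ so that:

- $u_{i+1}\in S$ implies $u_i\in S$;
- whether $u_i\in S$ is determined by the rewards in the subtrees of $u_1,\dots,u_{i-1}$.

In particular, whether $u_1\in S$ is already known. Both lemmas are proved in Appendix A.

## 3 Lower Bounds for Multiple Lines

We first describe the family of instances. We then treat a fixed number of rounds, and finally bound what any one round can contribute.

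### 3.1 Survival Lines under Static Transition

**Definition 3.1 (Survival Lines).** Take $q$ independent lines of $L\ge2$ boxes each, with costs $c_1,\dots,c_L$ and parameters $\beta>1$, $\eta\in(0,1]$ and $\zeta\in(0,1)$.

A line starts alive. Each box keeps a live line alive with probability $1/\beta$, and a dead line stays dead. A line that survives all $L$ boxes *wins* with probability $\eta$. The last box of a winning line holds the *prize*, a reward of $1$. Every other reward encodes the box's position and whether the line is alive, using distinct values in $[0,\zeta]$.

The rewards encode positions, so one matrix describes all edges. The rows of the three values at position $L$ are never used, and we make them uniform over all values. Every value leads to one of these three, and each of them leads in one step to every value, including itself. The matrix is therefore irreducible and aperiodic.

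The *position* of a line is the number of its opened boxes. A live line at position $j<L$ wins with probability
$$m_j=\eta\beta^{j-L}.$$
We also set $m_L=\eta$.

Consider the strategy that tries the lines in turn, leaves each line when it dies, and stops at the first prize. A tried line costs $\sum_jc_jm_0/m_{j-1}$ in expectation. If $\rho$ is the probability of finding a prize, the expected number of lines tried is $\rho/m_0$. Hence this strategy has
$$\mathrm{Rew}\ge\rho=1-(1-m_0)^q,\qquad \mathrm{Cost}=\rho\sum_{j=1}^L\frac{c_j}{m_{j-1}}.\tag{1}$$

### 3.2 A Fixed Number of Rounds

*Proof of Theorem 1.3(b) and (c).* Take $L=r+1$ and $\eta=1$. Set $c_1=0$ and $c_{j+1}=2m_j/\beta$ for $1\le j\le r$. By (1), a $C$-approximation has utility at least $\rho(C-2r/\beta)$.

Fix a round, condition on the history before it, and fix $1\le j\le r$. Consider the lines whose boxes $j$ and $j+1$ are both listed, ordered by the place of box $j+1$ in the list. Let $Y_t$ count how many of the first $t$ such lines are alive after box $j$.

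These survival events are independent, and each has probability at most $1/\beta$. Since $(1+(e-1)/\beta)e^{-2/\beta}\le1$, the process $\exp(Y_t-2t/\beta)$ is a supermartingale. The maximal inequality gives $\Pr[\max_t(Y_t-2t/\beta)\ge y]\le e^{-y}$, so this maximum has expectation at most $1$.

Suppose the round opens box $j+1$ on $T$ of these lines. When that box is about to be opened on a live line, the line wins with conditional probability $m_j$. So the expected number of winners among the $T$ lines, minus the expected cost of those $T$ boxes, is
$$m_j\,\mathbb E[Y_T-2T/\beta]\le m_j.\tag{2}$$

A prize requires $r+1$ boxes of one line. With only $r$ rounds, two consecutive boxes of that line must be opened in the same round. Summing (2) over the rounds and over $j$ therefore counts every prize found, and it charges each box at most once. Thus
$$\mathrm{Util}\le r\sum_{j=1}^rm_j+\zeta\le\frac r{\beta-1}+\zeta.$$

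For (b), take $q=\ell$ and $\beta=\ell^{1/(r+1)}\ge6r$, so that $\rho\ge1-1/e$. For small $\zeta$ the utility is below $2r/\beta$. But $\rho(C-2r/\beta)\ge4(1-1/e)r/\beta>2r/\beta$.

For (c), a batched strategy fixes $T$ in advance. The left side of (2) is then at most $0$, so $\mathrm{Util}\le\zeta$. Take $q=1$, $\beta>2r/C$ and $\zeta<\rho(C-2r/\beta)$. ∎

With $r=1$, part (c) contradicts Lemma 6.9 of [YZMX25]. Their Theorem 6.10 has an additive error that can be taken arbitrarily small, so it fails too. By part (b), it still fails if the selected line may be probed with adaptive stopping.

### 3.3 The Value of One Round

For $a>0$ define
$$J(a)=a-2+(a+2)e^{-a}.$$
Since $J(0)=J'(0)=0$ and $J''(a)=ae^{-a}$, we have $0<J(a)\le a^3/6$.

**Lemma 3.2 (Utility per Round).** Let $a>0$, $H\ge1$, $\xi\in(0,1/4]$ and $q\ge e^H(H/\xi)^5\ln(1/\xi)$. There is a static instance on $q$ lines in which some strategy has $\mathrm{Rew}\ge1-\xi$ and $\mathrm{Cost}\le e^{-a}+\xi$, while every strategy satisfies
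$$\mathrm{Util}\le\frac{J(a)+(a+4)\xi^3}{H}\Big(\mathbb E N+\frac{2e^a}{\xi}\Big)+2\xi.$$

*Proof.* Let $L=\lceil H/\xi\rceil$ and $b=H/L\le\xi$. Use survival lines with
$$\beta=e^b,\qquad\eta=(\xi/H)^5,\qquad\zeta=\xi,\qquad c_j=\frac{e^{-a}}H(m_j-m_{j-1}).$$
The first claim follows from (1), because $qm_0\ge\ln(1/\xi)$ and $(e^b-1)/b\le1+\xi$.

Call $m_j-m_{j-1}$ the *work* of box $j$, so that cost is $e^{-a}/H$ times work. The potential we track is
$$\Phi=b\cdot(\text{largest position of a winning line}),$$
with $\Phi=0$ if no line wins. The strategy does not observe $\Phi$. It starts at $0$ and equals $H$ once a prize is found.

**Step 1: Short rounds.** We may assume that the strategy stops at the first prize. We may also assume $\mathrm{Cost}\le1$, since otherwise its utility is negative.

Cut each list greedily into consecutive pieces of work at most $B=\xi H$, and treat each piece as a round. A box has work at most $\eta\le B/2$, so every piece but the last of its list has work at least $B/2$. The expected total work is at most $e^aH$. Cutting therefore adds at most $2e^a/\xi$ rounds in expectation.

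Next, when a prize appears, let the strategy play out the current round as if winning lines had merely survived, and then stop. This adds at most $e^{-a}B/H\le\xi$ to the cost. The end of a round now depends only on survival outcomes, and not on which survivors win.

**Step 2: A fixed prefix.** Condition on the strategy's private randomness and on the history before a round. No prize has been found, so only live lines at positions below $L$ can win. Index these lines by $i$, and let $\mu_i\le\eta$ be their winning probabilities.

Fix $t$. Let $\Phi_t$ be the potential after the first $t$ listed boxes, and let $w_t$ be the work of those boxes. If they advance line $i$ by $g_i/b$ positions, then
$$w_t\ge\sum_i\mu_i(e^{g_i}-1).$$

Sort the lines by decreasing position after these $t$ boxes, and put $y_i=\sum_{k<i}\mu_k$. Line $i$ is the first winner in this order with probability at most $\mu_ie^{-y_i}$. In that case $\Phi_t-\Phi_0\le g_i$. Therefore
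$$\mathbb E[\Phi_t-\Phi_0]-e^{-a}w_t\le\sum_i\mu_i\psi(y_i),\qquad\text{where }\psi(y)=\max_{g\ge0}\big\{e^{-y}g-e^{-a}(e^g-1)\big\}.$$

The maximum is attained at $g=(a-y)_+$. So $\psi(y)=e^{-y}(a-y-1)+e^{-a}$ on $[0,a]$, and $\psi$ vanishes beyond $a$. This function is nonincreasing, with $\psi(0)\le a$ and $\int_0^\infty\psi=J(a)$. The sum above is a left Riemann sum with mesh at most $\eta$, so it exceeds the integral by at most $\eta\psi(0)$. We obtain
$$\mathbb E[\Phi_t-\Phi_0]\le e^{-a}w_t+J(a)+a\xi^3.\tag{3}$$

**Step 3: Adaptive stopping.** Let $M_i(t)$ be the probability that line $i$ wins, given the survival outcomes of the first $t$ listed boxes. Let $G_t$ be the expectation of $\Phi_t$ given the same outcomes. Then
$$G_t=b\sum_{z=1}^L(1-\Pi_z(t)),\qquad\Pi_z(t)=\prod_{i\in I_z(t)}(1-M_i(t)),$$
where $I_z(t)$ is the deterministic set of lines at position at least $z$ after $t$ boxes.

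For fixed $z$, put
$$Q_t=\frac{\Pi_z(t)}{\mathbb E\Pi_z(t)}=\prod_{i\in I_z(t)}\frac{1-M_i(t)}{1-\mu_i}.$$
This is a mean-one martingale for the filtration that reveals a line's survival outcomes only once the line belongs to $I_z(t)$. Indeed, an entering line contributes an independent factor of mean one, and each factor already present is a martingale.

We have $\operatorname{Var}M_i(t)=\mu_i^2(e^{g_i}-1)$, and these variances sum to at most $\eta B$. Also $(1-\mu_i)^{-2}\le2$. Hence
$$\mathbb E(Q_t-1)^2\le e^{2\eta B}-1\le4\eta B.$$
Doob's $L^2$ inequality gives $\mathbb E\max_t|Q_t-1|\le4\sqrt{\eta B}=4\xi^3/H^2$. Summing over $z$, and using $\mathbb E\Pi_z(t)\le1$ and $bL=H$, we get
$$\mathbb E\max_t|G_t-\mathbb EG_t|\le4\xi^3.\tag{4}$$

Let the round end after $\tau$ boxes. By Step 1, $\mathbb E\Phi_\tau=\mathbb EG_\tau$. Since (3) holds for every $t$, (4) yields
$$\mathbb E[\Phi_\tau-\Phi_0]\le e^{-a}\,\mathbb Ew_\tau+J(a)+(a+4)\xi^3.$$

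**Step 4: Summing.** Add this inequality over the rounds and divide by $H$. In terms of the original strategy,
$$\Pr[\text{prize}]\le\mathrm{Cost}+\xi+\frac{J(a)+(a+4)\xi^3}{H}\Big(\mathbb EN+\frac{2e^a}\xi\Big).$$
Finally, $\mathrm{Rew}\le\Pr[\text{prize}]+\xi$. ∎

Taking $q=\ell$, $H=\ln\ell-9\ln\ln\ell$ and $\xi=H^{-1/2}$ gives the following asymptotic form.

**Corollary 3.3 (Many Lines).** Fix $a>0$ and let $\ell\to\infty$. There are static instances on $\ell$ lines in which some strategy has reward $1-o(1)$ and cost at most $e^{-a}+o(1)$, while every strategy has
$$\mathrm{Util}\le(J(a)+o(1))\frac{\mathbb EN}{\ln\ell}+o(1).$$

### 3.4 Consequences

*Proof of Theorem 1.1(b).* Apply Lemma 3.2 with $q=\ell$, $H=(\ln\ell)/7$, $a=\min\{1,\sqrt{H/r}\}$ and $\xi=a/100$. Since $a\ge\ell^{-1/6}$, the lemma requires at most $\ell^{1/7+5/6+o(1)}$ lines, which is below $\ell$ for large $\ell$.

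We have $\mathrm{OPT}\ge1-e^{-a}-2\xi\ge a/2$. For large $\ell$, a strategy with at most $r$ rounds has
$$\mathrm{Util}\le\frac{a^3}5\Big(\frac rH+\frac{200e}{aH}\Big)+\frac a{50}\le\frac a5+\frac{40e\,a}H+\frac a{50}\le\frac a4.$$
If $r=o(\ln\ell)$, Corollary 3.3 gives a loss of at least $1-e^{-a}-o(1)$ for every fixed $a$. This proves the last claim. ∎

*Proof of Theorem 1.2(b).* In Corollary 3.3, a $C$-approximation has utility at least $C-e^{-a}-o(1)$. Hence
$$\mathbb EN\ge\Big(\frac{C-e^{-a}}{J(a)}-o(1)\Big)\ln\ell.$$
For $a=\frac32\ln(1/C)$, the fraction is at least $\frac49\Lambda(C)$ by Lemma B.1. As $C\to0$, take instead $a=\ln(1/C)+\ln\ln(1/C)$. The fraction and $\Lambda(C)$ are then both asymptotic to $C/\ln(1/C)$. ∎

These instances use many reward values. On forests, three values already give Corollary 3.3 up to a factor of two (Lemma B.2).

## 4 Matching Strategies for Forest

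Both strategies in this section imitate an index rule. The first opens all of $S$ at a controlled extra cost. The second gives up part of the reward in order to meet a fixed limit on rounds.

### 4.1 Probing in Blocks

Fix an index rule, with any cost multiplier and starting reward. Let $p_v=\Pr[v\in S]$. Boxes with $p_v=0$ will never be opened.

**Algorithm 1 (Block Probing, parameter $A>1$).**

1. Set $\theta=(A-1)/(A\ln A)$, which lies in $(0,1)$. Draw $U$ uniformly from $[0,1)$.
2. Give each box with $p_v>0$ the *level* $\lfloor\log_A(1/p_v)+U\rfloor$. A *block* is a maximal connected set of boxes of equal level.
3. In each round, open the whole block of every frontier box $u$ with $\Pr[u\in S\mid\text{observations}]\ge\theta$. Halt if there is no such box.

**Lemma 4.1 (Batched Imitation).** Almost surely, Algorithm 1 opens every box of $S$. It opens each box $v$ with probability at most $Ap_v$, and
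$$\mathbb EN\le\frac{\ln\ell+1+\ln A}{\ln A-1+1/A}.$$

*Proof.* **Correctness.** By Lemma 2.4, the conditional probability that $u_1\in S$ is $0$ or $1$. If it is $0$, no frontier box is in $S$. So the algorithm halts exactly when all of $S$ is open.

**Cost.** Fix $U$, and let $u$ be the top box of the block containing $v$. The block is opened only when $u\in S$ has conditional probability at least $\theta$. It is therefore opened with probability at most $p_u/\theta$.

Let $\phi$ be the fractional part of $\log_A(1/p_v)+U$. Since $u$ and $v$ have the same level, $p_u\le p_vA^\phi$. As $U$ varies, $\phi$ is uniform, and $\mathbb EA^\phi=(A-1)/\ln A=\theta A$. This gives the bound $Ap_v$.

**Rounds.** Call a round *good* if it opens every frontier box that belongs to $S$. By Lemma 2.4, a round fails to be good only if the first omitted frontier box belongs to $S$. This has conditional probability below $\theta$. So the expected number of good rounds is at least $(1-\theta)\mathbb EN$.

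Levels do not decrease along edges. A good round therefore opens all the unopened boxes of $S$ of the lowest remaining level. Let $X=\max_{v\in S}\ln(1/p_v)$, with $X=0$ if $S$ is empty. There are at most $1+\lfloor X/\ln A+U\rfloor$ good rounds, and this bound has expectation $1+\mathbb EX/\ln A$.

If $X>y$, then on some root-to-leaf path the first box with $p_v<e^{-y}$ belongs to $S$. Hence $\Pr[X>y]\le\ell e^{-y}$, and $\mathbb EX\le\ln\ell+1$. The claim follows because $(1-\theta)\ln A=\ln A-1+1/A$. ∎

*Proof of Theorem 1.2(a).* Let $A=1/C$. Apply Lemma 4.1, with parameter $A$, to the index rule with multiplier $A$. By Lemma 2.3, the resulting utility is at least $\mathrm{Rew}(\pi)-A\,\mathrm{Cost}(\pi)$ for every $\pi$. Run this strategy with probability $C$, and otherwise open nothing. ∎

To turn the expected number of rounds into a fixed limit, we speed up the runs that take too long.

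*Proof of Theorem 1.1(a).* Let $h=\ln\ell+2$. The claim is trivial if $r<16h$. Otherwise let $K$ be the largest integer with $16h\,4^K\le r$, and put $\varepsilon_j=2^{j-K}$ for $0\le j\le K$.

In phase $j$, take the optimal index rule for the unopened boxes, given the observations and the best reward so far. Imitate it by Algorithm 1 with $A=e^{\varepsilon_j}$, for at most $12h/\varepsilon_j^2$ rounds. Stop if the algorithm halts or $j=K$, and otherwise begin the next phase. The total number of rounds is at most $16h\,4^K\le r$.

The remaining forest has at most $\ell$ leaves, and $\varepsilon-1+e^{-\varepsilon}\ge\varepsilon^2/3$ on $[0,1]$. By Lemma 4.1 and Markov's inequality, each phase is interrupted with conditional probability at most $1/4$.

An optimal rule has expected cost at most $1$. So running phase $j$ to completion would lose at most $e^{\varepsilon_j}-1\le2\varepsilon_j$ against the optimal continuation. Replacing the remainder of an interrupted run by an optimal continuation cannot increase this loss.

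Let $\Delta_j$ be our largest conditional expected loss from the start of phase $j$ onward. We have shown that $\Delta_j\le2\varepsilon_j+\Delta_{j+1}/4$, where $\Delta_{K+1}\le1$. Hence
$$\Delta_0\le4\cdot2^{-K}+4^{-K-1}\le5\cdot2^{-K}\le40\sqrt{h/r}.\qquad∎$$

### 4.2 Probing with a Fixed Number of Rounds

**Lemma 4.2 (Imitation in $r$ Rounds).** Let $\pi$ be an index rule with starting reward $0$, and let $d=\lceil\ell^{1/(r+1)}\rceil$. Some strategy with at most $r$ rounds has expected reward at least $\mathrm{Rew}(\pi)/(ed)$ and expected cost at most $3r(r+1)\mathrm{Cost}(\pi)$.

The strategy reduces the number of relevant leaves by a factor of $d$ through sampling. It then reduces that number by another factor of $d$ in each round.

**Marking.** Split the leaves, in depth-first order, into $d$ consecutive groups of size at most $d^r$, some possibly empty. Choose a group uniformly at random, and *mark* its leaves and their ancestors. A marked box is *shared* if its subtree also contains an unmarked leaf. The leaves of a subtree are consecutive, so every shared box lies on the path to the first or the last marked leaf.

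Set $\omega_v=1$ for shared boxes, $\omega_v=d$ for the other marked boxes, and $\omega_v=0$ for unmarked boxes. A box whose leaves lie in one group is marked with probability $1/d$. Any other box is shared whenever it is marked. Hence
$$\mathbb E\,\omega_v\le1.\tag{5}$$

**Simulation.** The strategy keeps a *record* of rewards on a closed set of *known* boxes. A box becomes known by being opened or by being simulated. To *simulate* the subtree of a frontier box is to draw all its rewards privately from their conditional law and record them. The subtree of an unmarked frontier box is always simulated at once.

An unknown box has no simulated ancestor. So the true rewards of the unknown boxes follow the model's conditional law given the record. From now on, $S$ is computed from the recorded rewards on known boxes and the true rewards on unknown boxes.

**Algorithm 2 (Round $j$ of $r$).** Put $\theta=1/(r+1)$ and $n_j=d^{r-j}$.

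1. For each unknown marked box $v$, let $p_v=\Pr[v\in S\mid\text{record}]$. Let $\lambda_v$ be the minimum of $\omega_up_u$ over $u=v$ and the unknown ancestors $u$ of $v$. These values stay fixed during the round. List the unknown marked boxes by nonincreasing $\lambda_v$, with ancestors first.
2. For each listed box in turn:
   - **(a)** If fewer than $n_j$ marked leaves are unknown, end the round.
   - **(b)** Order the frontier of the known set as in Lemma 2.4. Let $u^*$ be the first frontier box at which the running count of marked leaves in the frontier subtrees reaches $n_j$. The *head* is the union of the subtrees before $u^*$, and the *tail* is the union of the others. Let $s=\Pr[u^*\in S\mid\text{record}]$.
   - **(c)** If $s\le\theta$, toss a coin. With probability $s$, simulate the head conditioned on $u^*\in S$. With probability $1-s$, simulate the tail and end the round.
   - **(d)** Open the listed box. Record its reward if the box is still unknown, and otherwise ignore the reward.

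*Proof of Lemma 4.2.* After round $j$, fewer than $n_j$ marked leaves are unknown. So round $j$ starts with at most $dn_j$ of them, and after round $r$ every box is known.

We use two consequences of Lemma 2.4. First, the event $u^*\in S$ depends only on the head, so the continuing branch of (c) conditions the whole configuration on that event. Second, $S$ meets the tail only if $u^*\in S$. It follows that any quantity that vanishes unless $S$ meets the tail is preserved by this branch. Its expectation is divided by $s$, and the branch is taken with probability $s$.

**Reward.** Let $v^*$ be the box of $S$ with the largest reward, with ties broken in a fixed order. Define
$$Z=\mathbb E\big[R_{v^*}\mathbf 1\{v^*\text{ exists, is marked, and is not simulated}\}\mid\text{record}\big].$$
Before any simulation, the mean of $Z$ over the choice of group is $\mathrm{Rew}(\pi)/d$. Opening a box or simulating an unmarked subtree preserves its expectation.

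At a coin toss, let $z$ be the part of $Z$ that comes from $v^*$ lying in the tail. The continuing branch contributes at least $z$ to the new expectation. The ending branch contributes $(1-s)(Z-z)\ge(1-\theta)(Z-z)$. So the process that equals $Z$ during the round, and $Z/(1-\theta)$ once it ends, is a submartingale.

Each round therefore keeps at least a fraction $1-\theta$ of $\mathbb EZ$, and $(1-\theta)^r\ge1/e$. At the end, $Z$ is at most the largest reward actually found.

**Cost.** For a set $T$ of boxes, let
$$Z_T=\Pr[S\text{ contains an unknown box of }T\mid\text{record}].$$
Opening a box or simulating an unmarked subtree does not increase its expectation. At a coin toss, the continuing branch contributes the probability that $S$ meets $T$ in the tail. The ending branch contributes at most the probability that $S$ meets $T$ in the head. This gives two facts:

- **(i)** Within a round, $Z_T\cdot\mathbf 1\{\text{the round is still running}\}$ is a supermartingale.
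- **(ii)** For a single box $v$, $Z_{\{v\}}$ is a supermartingale throughout, because $v$ cannot lie in both the head and the tail.

Condition on the start of round $j$ and fix a listed box $v$. Let $T$ be the union of the subtrees of the listed shared boxes $u$ with $p_u\le\lambda_v$. Shared boxes lie on two paths, so initially $Z_T\le2\lambda_v$.

For each marked leaf $x$ listed at or after $v$, let $f(x)$ be the first box on the path to $x$ that is listed at or after $v$. We have $\lambda_{f(x)}\le\lambda_v$, and $p$ does not increase along edges. Hence either $f(x)\in T$ or $p_{f(x)}\le\lambda_v/d$.

Suppose the round reaches step (b) for $v$. Every unknown marked leaf $x$ then has $f(x)$ as its frontier ancestor. If $u^*\in S$, at least $n_j$ of these leaves have $f(x)\in S$. Thus, at that moment,
$$s\le Z_T+\frac1{n_j}\sum_{x:\,f(x)\notin T}Z_{\{f(x)\}}.$$
At the start of the round, the right side is at most $2\lambda_v+(dn_j/n_j)(\lambda_v/d)=3\lambda_v$.

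From step (b), the algorithm goes on to open $v$ with probability at most $s/\theta$. By (i), it opens $v$ in this round with probability at most $3\lambda_v/\theta\le3\omega_vp_v/\theta$.

By (ii), given the marked group, the expectation of $Z_{\{v\}}$ at the start of any round is at most the probability that $\pi$ opens $v$. Summing over the $r$ rounds and using (5) bounds the expected cost by $(3r/\theta)\,\mathrm{Cost}(\pi)$. ∎

*Proof of Theorem 1.3(a).* Let $\pi$ be the index rule with multiplier $1/C$. It maximizes $C\cdot\mathrm{Rew}-\mathrm{Cost}$. Run the strategy of Lemma 4.2 with probability $1/(3r(r+1))$, and otherwise open nothing. The utility is at least
$$\frac{\mathrm{Rew}(\pi)}{3e\,r(r+1)\,d}-\mathrm{Cost}(\pi).$$
Now use $d\le2\ell^{1/(r+1)}$ and $6e<17$. ∎

## 5 Conclusions

With independent rewards on a forest, one probing order is optimal. With Markovian rewards, even under static transition, a constant approximation can require logarithmically many orders. Logarithmically many batches in expectation suffice on every forest, regardless of its depth, its costs and its number of reward values.

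Two questions remain. The first is the exact leading constant in Theorem 1.2. The second is whether a fixed limit of $O(\log\ell)$ rounds gives a constant ratio with no additive error. Theorem 1.2(a) bounds the rounds only in expectation, and Theorem 1.3(a) loses a factor of order $r^2$.

## A More Details from Problem Formulation

*Proof of Lemma 2.3.* We adapt the capped value argument of [KWW16]. Let $\Gamma$ be the maximum of the best reward in hand and the values $\kappa_u$ of the available boxes.

Opening $v$ changes $\Gamma$ from $\max\{Y,\kappa_v\}$ to $\max\{Y,X_v\}$, where $Y$ is the maximum of the other terms. The increase is at most $(X_v-\sigma_v)_+$, with equality if $Y\le\sigma_v$. Given the history, this bound has expectation $Ac_v$. Hence every strategy satisfies
$$\mathrm{Rew}-A\,\mathrm{Cost}\le\mathbb E\,\Gamma_{\rm end}-A\,\mathrm{Cost}\le\mathbb E\,\Gamma_{\rm start}.$$
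The index rule opens $v$ only when $Y\le\sigma_v$. It stops only when $\Gamma$ equals its best reward. So it attains equality in both places. ∎

*Proof of Lemma 2.4.* Run the index rule without stopping. This orders all the boxes, and $S$ is a prefix of the order.

Let $Q$ be a closed set. Whenever the run opens a box of $Q$, that box has the highest priority among the available boxes of $Q$. So the order induced on $Q$ is the order obtained by running on $Q$ alone, with the same priorities.

Apply this to the given closed set together with its frontier. All priorities there are determined by the given rewards. This fixes the order $u_1,u_2,\dots$ and proves the first property.

Every box that precedes $u_i$ lies in the given set or in the subtrees of $u_1,\dots,u_{i-1}$. Apply the same observation to these boxes together with $u_i$. The sequence up to $u_i$, and every stopping decision along it, is then determined by the rewards in the given set and those subtrees. ∎

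## B More Details from Multiple Lines

**Lemma B.1 (The Constant $4/9$).** If $C=e^{-2t}$ with $t>0$, then $(C-e^{-3t})/J(3t)\ge\frac49\Lambda(C)$.

*Proof.* The claim is equivalent to
$$9(1-e^{-t})(2t-1+e^{-2t})-4J(3t)\ge0.$$
Multiplying the left side by $e^{3t}$ gives
$$(6t-1)e^{3t}-9(2t-1)e^{2t}+9e^t-12t-17.$$
This function and its first three derivatives vanish at $0$. For $n\ge4$, its $n$-th derivative at $0$ is $(2n-1)3^n-9(n-1)2^n+9$. This is positive because $(3/2)^n>9/2$. So the Taylor series has no negative coefficient. ∎

With two reward values, one round is optimal: a strategy may stop at the higher value, so only one history ever continues. With three values the logarithmic lower bound already appears.

**Lemma B.2 (Three Reward Values).** Corollary 3.3 holds, with $2J(a)$ in place of $J(a)$, for static instances with three reward values on forests with at most $\ell$ leaves.

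*Proof.* Start from the lines of Lemma 3.2 with $H=\frac12\ln\ell-10\ln\ln\ell$, $\xi=H^{-1/2}$ and $q=\lceil e^HH^8\rceil$. Attach $D=\lceil2qL/\xi\rceil$ children of cost zero to the last box of each line. For large $\ell$ we have $qD\le\ell$. Define $\nu$ by $(1-\nu)^D=1-\eta$, so that $\nu\le1/D$.

Use the values $0$ (dead), $\xi$ (alive) and $1$ (prize), with these transitions:

- From alive, move to prize with probability $\nu$, to alive with probability $(1-\nu)/\beta$, and otherwise to dead.
- From dead or prize, move to alive with probability $\nu/D$, and otherwise to dead.

This matrix is irreducible and aperiodic. Draw the roots from the row of the alive value.

Compare this with an *ideal* instance on the same forest. In the ideal instance, live lines survive each box with probability $1/\beta$, no prize occurs on the lines themselves, and dead boxes have dead children. The children of a live last box follow the alive row above.

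Every ideal configuration has actual probability at least $(1-\nu)^{q(L+1)}\ge1-\xi$ times its ideal probability. So a strategy's actual utility is at most $(1-\xi)$ times its ideal utility, plus $\xi$.

In the ideal instance, a live last box has a prize among its children with probability $\eta$. A strategy for that instance can be imitated on the survival lines, by privately drawing the children given whether the line is dead, merely alive, or winning. The imitation has the same cost, uses no more rounds, and loses at most $\xi$ in reward. Lemma 3.2 now gives the utility bound, since $\ln\ell=(2+o(1))H$.

Finally, in the actual instance, try the lines in turn. Leave each line at its first dead box, and open the free children of every line that survives. The expected cost per line is no larger than on the survival lines, and each line yields a prize with probability at least $(1-\xi)m_0$. As in (1), the reward is $1-o(1)$ and the cost is at most $e^{-a}+o(1)$. ∎
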